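# Institutional incentives and optional participation: a short proof of the classification of the dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** An institution can support a joint enterprise by fining defectors or by rewarding cooperators. Sasaki (2014, Dyn Games Appl 4:345–362) classified the replicator dynamics of a public good game with either incentive and optional participation, assuming that full cooperation pays more than abstaining. We give a short proof of this classification under the same assumption, for every group size and every level of the incentive, including the bifurcation values. The proof rests on two observations. Rewards are penalties run backward in time, with cooperators and defectors exchanged. Moreover, in logarithmic ratio coordinates the dynamics are monotone, so that one sign rule locates the separatrices. We also show that penalties large enough to stabilize cooperation almost surely select it when the population is repeatedly subjected to small, uniformly distributed perturbations.

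**Keywords** evolutionary game theory · public good games · rewards · punishment · optional participation · monotone systems

## 1 Introduction

A public good benefits those who do not pay for it, and so tends to be underprovided [1]. Rewards and penalties are one remedy [2]. The freedom to stay out of the game is another, since it lets a population escape from universal defection [3].

Sasaki *et al.* [4] combined the two remedies in a model in which an institution supplies the incentives. They found that small penalties become effective once participation is optional, whereas rewards gain little. Sasaki [5] then classified the phase portraits. That proof, the only full treatment known to us, takes penalties and rewards in turn. It obtains uniqueness of the interior equilibrium from an explicit derivative, two inequalities and an induction. It then computes a full Jacobian for each incentive and uses the Poincaré–Bendixson theorem to place the separatrices.

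Here we prove the classification more directly, assuming as in [5] that full cooperation pays more than abstaining. A time reversal removes the need for a separate analysis of rewards. In the coordinates $u=\log(x/y)$ and $v=\log(x/z)$, where $x,y,z$ are the frequencies of the strategies, the remaining system reads
$$\dot u=G(u,v),\qquad \dot v=a(u).$$
For positive incentives and groups of more than two, $G$ and $a$ increase in each of their arguments. Uniqueness and the saddle property can then be read off, and a sign rule gives the global picture. We never have to consider cycles or general limit sets.

The model is from [4], and the classification, its thresholds and the extended state space are as in [5]. The coordinates $(f,z)$ below appear in [3], and ratio coordinates are a standard tool for replicator equations [6,7]. Our sign rule is a form of the classical argument that solutions of planar cooperative systems are eventually monotone [7,8]. Describing a basin boundary as an unordered curve is also familiar from monotone dynamics (see, e.g., [9]). What we add is the reduction of this game to a single system of that kind. Apart from basic facts about differential equations and two local results stated in Sect. 3.3, everything we use is proved below.

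## 2 Model

### 2.1 The game

Groups of $n\ge2$ players are drawn at random from an infinite population of cooperators, defectors and non-participants, with frequencies $x,y,z$. A game takes place if the number $m$ of participants is at least two. In that case each participant pays a fee $\sigma>0$. Each cooperator also pays $c>0$, and the amount $rc$, with $r>1$, is divided equally among the other $m-1$ participants. The institution divides either a total penalty $m\delta$ equally among the defectors, or a total reward $m\delta$ equally among the cooperators, where $\delta\ge0$. Anyone who does not play gets $0$.

Let $\pi_{\rm C}$ and $\pi_{\rm D}$ be the expected payoffs of a cooperator and a defector, given that they find a co-participant. This event has probability $1-z^{n-1}$. With $\bar\pi=x\pi_{\rm C}+y\pi_{\rm D}$, the replicator dynamics on the simplex $\Delta$ are
$$(\dot x,\dot y,\dot z)=(1-z^{n-1})\,\bigl(x(\pi_{\rm C}-\bar\pi),\;y(\pi_{\rm D}-\bar\pi),\;-z\bar\pi\bigr).\tag{1}$$
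The vertices $x=1$, $y=1$ and $z=1$ are called C, D and N. Throughout we assume, as in [5], that
$$\sigma<(r-1)c\ \text{ under penalties},\qquad \sigma<(r-1)c+\delta\ \text{ under rewards}.\tag{2}$$

### 2.2 Payoffs

Put $f=x/(x+y)$ and $h(w)=1-(1-w)^{n-1}$. If a game takes place, a defector whose co-players include $i$ cooperators and $j$ defectors is fined $\delta(1+i/(j+1))$. If none takes place, then $i=0$. The multinomial generating function gives
$$\mathbb E\,\frac{i}{j+1}=\int_0^1\mathbb E[i\,w^j]\,dw=\int_0^1(n-1)x\,(x+wy+z)^{n-2}\,dw=\frac xy\,h(y).$$
The expected fine, given a game, is therefore $\delta K$, where
$$K=1+\frac xy\,\frac{h(y)}{h(x+y)}=1+\frac{x\sum_{k=0}^{n-2}(x+z)^k}{1-z^{n-1}}.\tag{3}$$

On substituting $x=f(1-z)$, a factor $1-z$ cancels. Thus $K=K(f,z)$ is smooth on the closed square $U=[0,1]^2$, and
$$K(0,z)=1,\qquad K(f,0)=1+f+\dots+f^{n-1},\qquad K(f,1)=1+f.\tag{4}$$

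Exchanging $x$ and $y$ shows that a cooperator's expected reward is $\delta K(1-f,z)$. Every participant expects $rcf$ from the contributions of the others. Hence
$$\begin{aligned}
\text{penalties:}\quad&\pi_{\rm C}=rcf-\sigma-c,&&\pi_{\rm D}=rcf-\sigma-\delta K(f,z);\\
\text{rewards:}\quad&\pi_{\rm C}=rcf-\sigma-c+\delta K(1-f,z),&&\pi_{\rm D}=rcf-\sigma.
\end{aligned}\tag{5}$$

## 3 Results

### 3.1 Coordination and coexistence as mirror images

We first reduce the two incentives to one system. Let
$$a(f)=rc(f-B),\qquad G(f,z)=\delta K(f,z)-c,$$
where $B=(c+\sigma)/(rc)$ under penalties and $B=1-\sigma/(rc)$ under rewards.

Under penalties, Eq. (5) says that $(\pi_{\rm C},\pi_{\rm D})=(a,a-G)$. We drop the factor $1-z^{n-1}$ from Eq. (1), which leaves the orbits in $\Delta\setminus\{{\rm N}\}$ unchanged, and obtain
$$\dot f=f(1-f)\,G,\qquad \dot z=z(1-z)\,[(1-f)G-a].\tag{6}$$

Under rewards, Eq. (5) says that $(\pi_{\rm D},\pi_{\rm C})=-(a,a-G)$, evaluated at $(1-f,z)$. Changing the sign of all payoffs reverses time. Therefore *the dynamics under rewards are the image of Eq. (6) under*
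$$(f,z,t)\mapsto(1-f,\,z,\,-t).\tag{7}$$
It remains to study Eq. (6), with either value of $B$.

We draw $U$ with $f$ horizontal and $z$ vertical. Its corners are ${\rm D}=(0,0)$, ${\rm C}=(1,0)$, ${\rm N}_0=(0,1)$ and ${\rm N}_1=(1,1)$, and its whole top edge represents N. The edges are invariant, so solutions exist for all time. An orbit *starts* at its limit as $t\to-\infty$ and *ends* at its limit as $t\to+\infty$. We write $X\to Y$ for an orbit that starts at $X$ and ends at $Y$.

The bracket in Eq. (6) is the rate of change of $\log(z/(1-z))$. It equals $-\mu$ on the right edge and $\nu$ on the left edge, where
$$\mu=rc(1-B),\qquad \nu=rcB+\delta-c.$$
For both incentives, $\sigma>0$ and Eq. (2) give $\mu,\nu>0$. In particular $B<1$, and $B>0$ whenever $\delta\le c$. These signs also give the following rule for orbits with $0<z<1$.

> **Edge rule.** If $f\to1$ (respectively $0$) as $t\to+\infty$, the orbit ends at C (respectively ${\rm N}_0$). If $f\to1$ (respectively $0$) as $t\to-\infty$, it starts at ${\rm N}_1$ (respectively D).

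By Eq. (4), the open bottom edge contains an equilibrium ${\rm R}=(f_{\rm R},0)$ exactly when $\delta_-<\delta<\delta_+$, where $\delta_-=c/n$ and $\delta_+=c$. The open top edge contains an equilibrium ${\rm S}=(f_{\rm S},1)$ exactly when $c/2<\delta<c$. Each is unique, repels along its edge, and moves from $f=1$ to $f=0$ as $\delta$ grows. The bottom edge is the compulsory game. For $\delta_-<\delta<\delta_+$, that game is thus bistable under penalties and, by Eq. (7), has a stable mixture under rewards.

For $B>0$, define
$$\delta_s=\frac{c}{1+B+\dots+B^{n-1}},\qquad \delta^s=\frac{c}{1+B},$$
where $s={\rm p},{\rm r}$ names the incentive. Then $\delta_-<\delta_s\le\delta^s<\delta_+$, with equality only for $n=2$, and $\delta^s>c/2$. By Eq. (4),
$$\operatorname{sign}a(f_{\rm R})=\operatorname{sign}(\delta_s-\delta),\qquad \operatorname{sign}a(f_{\rm S})=\operatorname{sign}(\delta^s-\delta).\tag{8}$$

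### 3.2 Monotonicity and uniqueness of Q

In the interior, put $u=\log(x/y)$ and $v=\log(x/z)$. These coordinates range over $\mathbb R^2$, with $f=1/(1+e^{-u})$ and $z=f/(f+e^v)$. The logarithm of a ratio of frequencies changes at a rate equal to the payoff difference. So Eq. (6) becomes
$$\dot u=G,\qquad \dot v=a.\tag{9}$$
The function $a$ depends on $u$ alone, and $a_u>0$. We claim that
$$K_u>0\quad\text{and}\quad K_v>0\qquad\text{for } n>2.\tag{10}$$

Raising $u$ at fixed $v$ increases both $x$ and $z$, at the relative rate $y$. The last expression in Eq. (3) then shows that $K_u>0$.

Raising $v$ at fixed $u$ increases both $x$ and $y$, at the relative rate $z$. The middle expression in Eq. (3) then gives
$$\partial_v\log(K-1)=z\,[\phi(y)-\phi(x+y)],\qquad \phi(w)=\frac{wh'(w)}{h(w)}=\frac{n-1}{\sum_{k=0}^{n-2}(1-w)^{-k}}.$$
For $n>2$ the function $\phi$ is strictly decreasing, which proves Eq. (10).

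Thus, for $n>2$ and $0<f<1$, the function $K(f,z)$ strictly decreases in $z$. For $n=2$ it equals $1+f$. In both cases
$$1+f\le K(f,z)\le1+f+\dots+f^{n-1}.\tag{11}$$

An interior equilibrium is a solution of $f=B$ and $\delta K(B,z)=c$. For $n>2$, it follows that one exists exactly when $B>0$ and $\delta_s<\delta<\delta^s$, and that it is unique. We call it Q. As $\delta$ runs through this interval, Q rises along the line $f=B$ from R to S.

### 3.3 The saddle point Q and a sign rule

The Jacobian of Eq. (9) is
$$\begin{pmatrix}G_u&G_v\\ a_u&0\end{pmatrix}.$$
For $n>2$ and $\delta>0$, its determinant $-a_uG_v$ is negative. So Q is a saddle. Its positive eigenvalue $\lambda$ has the eigenvector $(\lambda,a_u)$, whose entries are both positive.

We shall use two local facts about smooth planar vector fields [10]. An equilibrium with two negative eigenvalues has an open basin of attraction. At a hyperbolic saddle exactly two nonconstant orbits start, and near the saddle they form with it a $C^1$ curve tangent to the eigenvector of the positive eigenvalue.

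The signs in the Jacobian also control the orbits far from Q.

**Lemma (sign rule).** *Let $n>2$ and $\delta>0$. Let $(\xi,\eta)$ be either the velocity of a nonconstant solution of Eq. (9) or the difference of two distinct solutions. If $\xi\eta\ge0$ at some time, then at all later times $\xi\eta>0$ and $|\xi|$ is increasing.*

*Proof.* In both cases $(\xi,\eta)$ is never $(0,0)$, and
$$\dot\xi=\alpha\xi+\beta\eta,\qquad\dot\eta=\gamma\xi,$$
with continuous positive coefficients. For a velocity, these are $G_u,G_v,a_u$. For a difference, they are the averages of $G_u,G_v,a_u$ over the segment joining the two solutions. Hence
$$\frac{d}{dt}(\xi\eta)-\alpha\xi\eta=\gamma\xi^2+\beta\eta^2>0,$$
so $\xi\eta\exp(-\int\alpha\,dt)$ strictly increases. Once $\xi\eta>0$, the derivative $\dot\xi$ has the sign of $\xi$. ∎

### 3.4 Classification of the global dynamics

At a boundary equilibrium the Jacobian of Eq. (6) is triangular. Its diagonal entries and Eq. (8) give the local types.

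| Point | Eigenvalues | Threshold for $\delta$ | Type below | Type above |
|---|---|---|---|---|
| C | $c-n\delta$, $-\mu$ | $\delta_-$ | saddle | sink |
| ${\rm N}_1$ | $c-2\delta$, $\mu$ | $c/2$ | source | saddle |
| D | $\delta-c$, $\nu$ | $\delta_+$ | saddle | source |
| ${\rm N}_0$ | $\delta-c$, $-\nu$ | $\delta_+$ | sink | saddle |
| R | positive, $-a(f_{\rm R})$ | $\delta_s$ | saddle | source |
| S | positive, $a(f_{\rm S})$ | $\delta^s$ | source | saddle |

Since S enters through ${\rm N}_1$, **we let S stand for ${\rm N}_1$ when $\delta\le c/2$.**

**Theorem.** *Assume Eq. (2). The interior orbits of Eq. (6), and hence those under penalties, are as follows.*

1. *If $0\le\delta\le\delta_-$, every orbit is of type ${\rm N}_1\to{\rm N}_0$.*
2. *If $\delta_-<\delta\le\delta_s$, there is exactly one orbit ${\rm S}\to{\rm R}$. The orbits to its left are of type ${\rm S}\to{\rm N}_0$, and those to its right are of type ${\rm S}\to{\rm C}$.*
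3. *If $\delta_s<\delta<\delta^s$, the stable curve of the saddle Q has branches ${\rm R}\to{\rm Q}$ and ${\rm S}\to{\rm Q}$. Its unstable curve has branches ${\rm Q}\to{\rm N}_0$ and ${\rm Q}\to{\rm C}$. Every other orbit ends at ${\rm N}_0$ or C according as it lies left or right of the stable curve. It starts at R or S according as it lies below or above the unstable curve.*
4. *If $\delta^s\le\delta<\delta_+$, there is exactly one orbit ${\rm R}\to{\rm S}$. The orbits to its left are of type ${\rm R}\to{\rm N}_0$, and those to its right are of type ${\rm R}\to{\rm C}$.*
5. *If $\delta\ge\delta_+$, every orbit is of type ${\rm D}\to{\rm C}$.*

*The one exception is $n=2$ with $\delta=\delta_s=\delta^s$. There the segment RS consists of equilibria. Every other interior orbit starts on this segment, and ends at ${\rm N}_0$ or C according as it lies to the left or to the right of it.*

*Proof.* In case 1, Eq. (11) shows that $G$ is negative, and bounded away from zero when $f$ lies in a compact subinterval of $(0,1)$. So $f$ runs from $1$ to $0$. In case 5 it runs from $0$ to $1$ in the same way. The edge rule settles both cases.

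Now let $\delta_-<\delta<\delta_+$. In Steps 1–3 we take $n>2$.

*Step 1: Every orbit converges in both directions.* By the sign rule, $\dot u\dot v$ vanishes at most once on a nonconstant solution. So $f$ and $v$ are monotone near $t=\pm\infty$. If $f$ tends to $0$ or $1$, the edge rule applies. Otherwise $z=f/(f+e^v)$ converges too. The limit is then an equilibrium with $0<f<1$: it is R if $v\to+\infty$, S if $v\to-\infty$, and Q if $v$ stays bounded.

*Step 2: Where orbits start.* No interior orbit starts at D, because $\dot u<0$ near D. If $\delta>c/2$, none starts at ${\rm N}_1$, because $\dot u>0$ near ${\rm N}_1$. So each starts at R, S or Q. Put $\kappa=\delta/(rc)$.

In case 4, Eq. (11) gives
$$\dot u\ge\delta(1+f)-c\ge\delta(f-B)=\kappa\dot v.$$
Thus $u-\kappa v$ cannot tend to $+\infty$ as $t\to-\infty$. This excludes S, so every orbit starts at R.

In case 2, suppose that an orbit starts at R. Near $t=-\infty$ we then have $\dot v<0$, that is, $f<B$. There Eq. (11) gives
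$$\dot u\le\delta\sum_{k=0}^{n-1}(f^k-B^k)\le\delta(f-B)=\kappa\dot v.$$
This contradicts $u-\kappa v\to-\infty$ as $t\to-\infty$. So every orbit starts at S.

In case 3, the two orbits that start at Q leave in the directions $\pm(\lambda,a_u)$. By the sign rule, $|\dot u|$ increases along them. Hence $f$ tends monotonically to $1$ on one and to $0$ on the other, and they end at C and ${\rm N}_0$. Together with Q and these endpoints, they form the graph of a continuous function of $f\in[0,1]$. The point R lies strictly below this graph and S strictly above it. No orbit crosses the graph, so the orbits below it start at R and those above it start at S.

*Step 3: Where orbits end.* An orbit ending at R has $v\to+\infty$, which requires $a(f_{\rm R})\ge0$. One ending at S likewise requires $a(f_{\rm S})\le0$. By Eq. (8), the only possible end besides C and ${\rm N}_0$ is therefore the point $M={\rm R}$, Q or S, in case 2, 3 or 4 respectively. Let $W$ be the set of interior points whose orbits end at $M$.

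We claim that each horizontal segment $[0,1]\times\{z\}$, with $0<z<1$, meets $W$ exactly once. Its left end lies in the open basin of the sink ${\rm N}_0$, and its right end in that of the sink C. Being connected, it must meet $W$. Next, both $u$ and $v$ increase along the segment. For two solutions starting on it, the sign rule therefore shows that the gap between their $u$-coordinates increases. They cannot both converge to $M$, where $u$ is finite. This proves the claim. By connectedness again, the points to the left of $W$ go to ${\rm N}_0$ and those to its right go to C.

In cases 2 and 4, an orbit in $W$ joins R and S by Step 2. It meets every horizontal segment, so it is all of $W$. In case 3, a nonconstant orbit in $W$ avoids the horizontal segment through Q, and by Step 2 it does not start at Q. If it lies below that segment, it starts at R and fills the lower part of $W$. If it lies above, it starts at S and fills the upper part.

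*Step 4: Pairs.* For $n=2$ we have $f_{\rm R}=f_{\rm S}$ and $G=\delta(f-f_{\rm R})$. The segment RS is invariant. To its left $f\to0$ and to its right $f\to1$, so the edge rule gives the ends. As $t\to-\infty$, every interior orbit has $f\to f_{\rm R}$ and $\dot v\to a(f_{\rm R})$. By Eq. (8), all orbits start at S if $\delta<\delta_s$, and at R if $\delta>\delta_s$. In both cases $\dot v$ is a nonzero constant on the open segment, which is thus a single orbit. If $\delta=\delta_s$, the segment consists of equilibria and $\dot u=\kappa\dot v$ everywhere. Then $v$, like $u$, has a finite limit as $t\to-\infty$. ∎

The classification under rewards follows from Eq. (7). We exchange C with D and ${\rm N}_1$ with ${\rm N}_0$, and reverse all arrows. Sources become sinks and conversely, Q lies on $f=\sigma/(rc)$, and S stands for ${\rm N}_0$ when $\delta\le c/2$.

| Rewards | Separatrices | Remaining nonconstant interior orbits |
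|---|---|---|
| $0\le\delta\le\delta_-$ | none | ${\rm N}_1\to{\rm N}_0$ |
| $\delta_-<\delta\le\delta_{\rm r}$ | ${\rm R}\to{\rm S}$ | ${\rm D}\to{\rm S}$, ${\rm N}_1\to{\rm S}$ |
| $\delta_{\rm r}<\delta<\delta^{\rm r}$ | ${\rm D}\to{\rm Q}$, ${\rm N}_1\to{\rm Q}$, ${\rm Q}\to{\rm R}$, ${\rm Q}\to{\rm S}$ | ${\rm D}\to{\rm R}$, ${\rm N}_1\to{\rm R}$, ${\rm D}\to{\rm S}$, ${\rm N}_1\to{\rm S}$ |
| $\delta^{\rm r}\le\delta<\delta_+$ | ${\rm S}\to{\rm R}$ | ${\rm D}\to{\rm R}$, ${\rm N}_1\to{\rm R}$ |
| $\delta\ge\delta_+$ | none | ${\rm D}\to{\rm C}$ |

In the exceptional case $n=2$, $\delta=\delta_{\rm r}$, every interior orbit ends on the segment of equilibria RS.

To return to $\Delta$, we collapse the top edge to N. The orbits homoclinic to N are those of type ${\rm S}\to{\rm N}_0$ under penalties and ${\rm N}_1\to{\rm S}$ under rewards. In case 1 they fill the interior. In case 2 they fill the region bounded by N → R → D → N under penalties, and by N → C → R → N under rewards. In case 3 they fill the region bounded by N → Q → N. Otherwise there are none. For $c/2<\delta<c$, an orbit that starts or ends at S meets N transversally to both edges, because $f$ has a limit in $(0,1)$.

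For intermediate penalties, an open set of orbits still ends at N. The global stability of cooperation in [4,5] refers to the effect of small random perturbations. Here is one precise version, which we prove in Appendix A.

**Corollary.** *Consider penalties with $\sigma<(r-1)c$ and $\delta>c/n$, and fix $\tau>0$. Let the population follow Eq. (1), except that at times $\tau,2\tau,\dots$ its state $X$ is replaced by $(1-\varepsilon)X+\varepsilon Y$, with the $Y$ independent and uniform on $\Delta$. Given a neighborhood of C, for all sufficiently small $\varepsilon>0$ and every initial state, the population almost surely stays in that neighborhood from some time on.*

## 4 Discussion

The proof exploits the fact that each incentive leaves one kind of participant untouched. The payoff of those participants, given a game, depends on $f$ alone. Their frequency relative to the non-participants therefore obeys the simple equation $\dot v=a$. This produces the zero in the Jacobian, and Eq. (10) supplies the other signs.

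The time reversal also explains why two incentives with the same thresholds $\delta_\pm$ have such different effects. As penalties pass $\delta_-$, the state C becomes a sink, which gives the population a new destination. The mirror event under rewards is that D becomes a source, which gives orbits only a new origin.

Our statement agrees with that of [5], and adds the portraits at the remaining threshold values. We have corrected some slips in the arXiv version of [5]. Items 3 and 4 of its list for penalties name ${\rm N}_1$ and D as origins, where Step 2 gives S and R. Also, the last terms of its Eqs. (6) and (12) should have the opposite sign, as Eq. (5) above shows.

## Appendix A

We prove the corollary. At C, the relative growth rates of $y$ and $z$ are $c-n\delta<0$ and $-\mu<0$. So, for small $\rho$, the set $V=\{y+z<\rho\}$ lies in the given neighborhood, and $y+z$ decays there at an exponential rate of at least some $\theta>0$. A perturbation raises $y+z$ by at most $\varepsilon$. Take $\varepsilon<\rho(1-e^{-\theta\tau})$. Then a population that is in $V$ just after a perturbation never leaves $V$.

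Call a state *good* if some finite sequence of choices of $Y$ takes it into $V$. The good states form an open set. The choice $Y=X$ changes nothing, so a state is good if its orbit converges to a good state. Every orbit converges, by the theorem in the interior and by one-dimensionality on the edges. It therefore suffices to check the equilibria.

The state C is good. From N or R, the choice $Y={\rm C}$ gives a boundary state whose orbit ends at C. From an interior equilibrium, the same choice raises both $u$ and $v$, and so makes $G$ and $a$ positive. The orbit then ends at C, by the sign rule for $n>2$ and by Step 4 for $n=2$. From D, the choice $Y={\rm N}$ gives an orbit that ends at N. Hence all states are good.

A successful sequence of choices remains successful under small changes of the choices and of the initial state. Since $\Delta$ is compact and $V$ is never left, there are an integer $T$ and a number $q>0$ such that, from any state, the population is in $V$ after $T$ perturbations with probability at least $q$. The probability that it is outside $V$ after $kT$ perturbations is thus at most $(1-q)^k$, which tends to zero. ∎
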